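# CONFIDENCE INTERVALS FOR THE HURST FUNCTION THAT ARE VALID WITHOUT SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multifractional Brownian motion with unknown scale is observed on a regular grid of $n^d$ points. We construct a confidence interval for the value $h$ of its Hurst function at an interior grid point. The interval has finite-sample coverage for every Hurst function, continuous or not, with values in a known compact subinterval of $(0,1)$. If the Hurst function happens to have four continuous derivatives near the point, the length is $O_P((n^d\log^2n)^{-h/(2h+d)})$. A matching lower bound holds at constant Hurst functions, even with known scale. We also obtain a simultaneous confidence set over the interior grid points, at the cost of a factor $\log^2n$. The construction uses the sample path to bound the bias of the estimator.

*Key words and phrases.* Anti-concentration, honest confidence interval, infill asymptotics, multifractional Brownian motion.

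## 1. Introduction

The multifractional Brownian motion (mBm) of [4, 16] is a standard model for a process or surface whose roughness changes with location. We use the $d$-dimensional version of [10], whose statistical theory was developed by Shen and Hsing [17]. For $u,u'\in(0,1)$, put
$$D^2(u)=\int_{\mathbb R^d}\frac{1-\cos\xi_1}{|\xi|^{2u+d}}\,d\xi,\qquad \mathcal D(u,u')=\frac{D^2((u+u')/2)}{2D(u)D(u')}.$$

**Definition 1.1.** Given $\sigma>0$ and any function $H:(0,1)^d\to(0,1)$, the mBm with Hurst function $H$ is the centered Gaussian process with
$$\operatorname{Cov}(X(t),X(s))=\sigma^2\mathcal D(H(t),H(s))\big(|t|^{H(t)+H(s)}+|s|^{H(t)+H(s)}-|t-s|^{H(t)+H(s)}\big).\tag{1.1}$$
Its law is denoted by $\mathbb P_{H,\sigma}$.

We observe $X$ on $\Omega_n=\{(j-1/2)/n:1\le j\le n\}^d$. Fix $\gamma,\delta\in(0,1/2)$, and let $J=[\gamma,1-\gamma]$ and $\mathcal T_n=\Omega_n\cap[\delta,1-\delta]^d$. Let $\mathcal H$ be the set of *all* functions from $(0,1)^d$ to $J$. For $t_0\in\mathcal T_n$, an interval $I$ computed from the data is called *honest* at level $1-\alpha$ if
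$$\mathbb P_{H,\sigma}(H(t_0)\in I)\ge1-\alpha\qquad\text{for all }H\in\mathcal H,\ \sigma>0.\tag{1.2}$$
This model has more parameters than observations. We ask whether an honest interval can nevertheless be short when $H$ happens to be smooth, and if so, how short.

Existing methods take the smoothness of $H$ as given. Central limit theorems for local estimators were studied in [8] and [3]. In [3], $H$ must be Hölder continuous of an order exceeding $\sup H$, and the admissible bandwidths depend on that order. Shen and Hsing [17] regress log-squared differences on location. For $p$-smooth $H$, under conditions such as $d\le2\le p$, they attain the rate $(n^d\log^2n)^{-p/(2p+d)}$, and they prove it optimal for $d=1$. The limit in their Corollary 3.5 has a mean that involves the unknown $p$th derivatives of $H$. Mies and Wilkens [15] allow any positive Hölder exponent, but for a different process, the Itô-mBm. Nonasymptotic intervals for constant $H$ are given in [5]. We know of no earlier work on (1.2).

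The regression analogy suggests a negative answer. If it were exact, with independent errors, then changing $H$ at one grid point by a small multiple of $1/\log n$ would be undetectable, and no honest interval could be shorter than that. More generally, Low [14] showed that in classical nonparametric problems the length of a valid interval is dictated by the least smooth functions it must cover. The usual remedies reduce the class to be covered, through shape constraints [6] or self-similarity conditions [9].

For the mBm the answer is positive, in every dimension. The optimal length at smooth Hurst functions with $H(t_0)=h$ is of order
$$r_n(h)=(n^d\log^2n)^{-\frac{h}{2h+d}}.\tag{1.3}$$
More precisely, one honest interval attains this order at every $H$ with four continuous derivatives near $t_0$, and no honest interval improves on it at a constant $H$. Formula (1.3) is the rate of [17] with the smoothness index $p$ replaced by the *value* of the Hurst function.

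The starting point is that irregularity of $H$ is passed on to the sample path. This is known at the level of Hölder exponents and jumps [1, 2, 10]. A quantitative version lets us bound the oscillation of $H$ by that of $X$. This alone is insufficient, since oscillations of $H$ far smaller than $r_n(h)$ can ruin a difference-based estimator. The effect resembles that of a rough mean in variance function estimation [18]. Our main step is to bound this contamination from the data as well. We use the fact that it is multiplied by a rough random field, which a nonrandom $H$ is unlikely to cancel.

The interval is constructed in Section 2. Section 3 states the lower bound and the results on coverage and length. Section 4 treats simultaneous inference, Section 5 discusses the limitations, and Section 6 contains the proofs.

## 2. Construction of the interval

Fix $t_0\in\mathcal T_n$, the direction $\mathbf e=(1,0,\dots,0)$, and an even integer $q\ge\max(4,1+d/2)$. For the lags $\lambda=1,2$, define
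$$\Delta_\lambda f(t)=\sum_{|k|\le q/2}a_kf(t+k\lambda\mathbf e/n),\qquad a_k=(-1)^k\binom{q}{k+q/2}.$$
If $H\equiv u$ and $\sigma=1$, the variance of $\Delta_\lambda X(t)$ is
$$v_\lambda(u)=g(u)(\lambda/n)^{2u},\qquad g(u)=-\tfrac12\sum_{k,l}a_ka_l|k-l|^{2u}>0.$$
Write $\operatorname{av}_A$ for the average over a finite set $A$, and let
$$A(b)=\{t\in\Omega_n:|t-t_0|_\infty\le b\},\qquad Q_\lambda(A)=\operatorname{av}_A(\Delta_\lambda X)^2,\qquad Q_\lambda(b)=Q_\lambda(A(b)).$$
The ratio $Q_2(b)/Q_1(b)$ is a familiar estimator of $4^{H(t_0)}$; see [11, 13]. For arbitrary $H$ it has two sources of bias.

The first is the variation of $H$ over $A(b)$. It will be bounded by
$$\widehat\omega(b)=\widehat s^{\,-1}\max_{t,s\in A(b)}|X(t)-X(s)|,\qquad \widehat s=\max_{t\in\Omega_n}|X(t)|.$$

The second is that $\Delta_\lambda X(t)$ contains a term $\sigma Z(t)\Delta_\lambda H(t)$, where $Z$ is the derivative of the field in its Hurst index. For example, let $H$ alternate between $h+n^{-h}$ and $h-n^{-h}$ along $\mathbf e$. The extra term then has the same order as the main term at lag 1 and vanishes at lag 2, although $H$ is almost constant.

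To detect this term, we check whether the local mean squares vary smoothly over a larger window. Let
$$\kappa_0=\frac{d}{3(d+2)},\qquad \kappa\in(0,\kappa_0],\qquad m=\lceil n^{1-\kappa}\rceil,\qquad \ell=\frac mn,\qquad \nu=\frac{4m+2}{3m+1}.$$
With this $\nu$, the functional $\nu\operatorname{av}_{A(\ell)}+(1-\nu)\operatorname{av}_{A(2\ell)}$ returns the value at $t_0$ of every cubic polynomial. Put $A_j=A(2\ell)+8j\ell\mathbf e$ and
$$S_\lambda(b)=\big|Q_\lambda(b)-\nu Q_\lambda(\ell)-(1-\nu)Q_\lambda(2\ell)\big|,\qquad T_\lambda=\Big|\sum_{j=-2}^{2}(-1)^j\binom4{j+2}Q_\lambda(A_j)\Big|.$$
Let $\widehat\vartheta$ be the maximum of $|X(t+\mathbf e/n)-X(t)|$ over $t,t+\mathbf e/n\in A(20\ell)$. For $u\in J$, the relative error of $Q_\lambda(b)$ will be bounded by
$$\begin{aligned}U(b,u)={}&(nb)^{-d/2}+\big(\widehat\omega(b)^2+b^{2u}+n^{-u}\big)\log^2n\\&+\sum_{\lambda=1}^2\frac{S_\lambda(b)+\ell^{\gamma-1}T_\lambda+n^{-u}\widehat\vartheta^2+\widehat s^{\,-2}\widehat\vartheta^4\log^2n}{Q_\lambda(b)}.\end{aligned}\tag{2.1}$$

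The right bandwidth depends on $H(t_0)$, so we invert a family of tests. For a candidate value $u\in J$, let $b_u$ be the largest integer power of 2 not exceeding $(n^d\log^2n)^{-1/(2u+d)}$, and let $b'_u=b_u^{3/4}$. Define
$$\widetilde H(u)=\frac{\log\{Q_2(b_u')/Q_1(b_u')\}}{2\log2},$$
$$w(u)=\widehat\omega(b_u)+U(b'_u,u)+\frac{U(b_u,u)+|\log\{Q_1(b_u)/Q_1(b'_u)\}|}{\log n}.$$
The two bandwidths serve the purpose of the backfitting step in Section 4 of [17]: they preserve the logarithmic gain when $\sigma$ is unknown.

Given a constant $K$, we *reject* $u$ if
$$K\{\widehat\omega(20\ell)+w(u)\}\log n\le1\quad\text{and}\quad|\widetilde H(u)-u|>Kw(u).\tag{2.2}$$
No value is rejected if a denominator vanishes or if $n$ is below a threshold $n_0$. The interval $I_n$ is the smallest closed interval containing all $u\in J$ that are not rejected.

## 3. Coverage and length

We start with the lower bound. It applies to honest intervals, and it needs much less than (1.2).

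**Theorem 3.1.** *Let $h\in(\gamma,1-\gamma)$, $M>0$, $\alpha\in(0,1/2)$ and $\beta\in(0,1-2\alpha)$. There is $c>0$ such that the following holds for all large $n$ and all $t_0\in\mathcal T_n$. Suppose that an interval $I$ satisfies $\mathbb P_{H,1}(H(t_0)\in I)\ge1-\alpha$ for every infinitely differentiable $H\in\mathcal H$ with $|H(t)-H(s)|\le M|t-s|^h$. Then, at the constant function $h$,*
$$\mathbb P_{h,1}\big(|I|\ge c\,r_n(h)\big)\ge1-2\alpha-\beta.$$

The next result gives the coverage of $I_n$.

**Theorem 3.2.** *For every $\alpha\in(0,1)$ there are $K$ and $n_0$, depending only on $d,q,\gamma,\delta,\kappa,\alpha$, such that $I_n$ satisfies (1.2) for all $n$ and all $t_0\in\mathcal T_n$.*

Fix such $K$ and $n_0$. Smoothness enters only when we study the length. We use the following conditions on the cube $\{t:|t-t_0|_\infty<\delta\}$, outside of which $H\in\mathcal H$ remains arbitrary.

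[A1] $H$ has continuous partial derivatives up to order four, all bounded by $M$.

[A2] $H$ is Lipschitz continuous with constant $M$.

**Theorem 3.3.** *Let $M>0$ and $\beta\in(0,1)$. There are $c,C>0$ such that the following hold for all large $n$, uniformly in $t_0\in\mathcal T_n$, $H\in\mathcal H$ and $\sigma>0$.*

(i) *If $\kappa=\kappa_0$ and* [A1] *holds, then $\mathbb P_{H,\sigma}\big(|I_n|\le C\,r_n(H(t_0))\big)\ge1-\beta$.*

(ii) *If $\kappa\le\min(\kappa_0,\gamma)$ and* [A2] *holds, then $\mathbb P_{H,\sigma}(|I_n|\le n^{-c})\ge1-\beta$.*

**Remarks.**

(i) The procedure does not use $M$. Intersecting the intervals for $\kappa=\kappa_0$ and $\kappa=\min(\kappa_0,\gamma)$, each at level $1-\alpha/2$, gives one honest interval with both properties.

(ii) By Theorems 3.1 and 3.3(i), knowing $\sigma$ and a Hölder bound of order $h$ would not improve the order of the length. When $X$ is a Brownian motion, that order is $(n\log^2n)^{-1/4}$.

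(iii) The rate reflects two ways of detecting a bump in $H$ of height $\varepsilon$ and width $b$. The bump changes the local variance, which carries information of order $\varepsilon^2(nb)^d\log^2n$. It also displaces the path by about $\varepsilon$, against natural fluctuations of size $b^h$. Wide bumps are seen in the first way and narrow bumps in the second, and the hardest width is $b_h$. The second effect corresponds to the derivative term in Proposition 8.1 of [17], which is negligible in the use made of it there.

## 4. Simultaneous inference

The constant $K$ in our proof grows polynomially in $1/\alpha$, so a Bonferroni correction over $\mathcal T_n$ would destroy the rate. It can be avoided. Since $H$ is nonrandom, so is the location at which the bias bound is largest, and only that location needs to be checked.

Use a subscript $t$ for the statistics of Section 2 centered at $t\in\mathcal T_n$, and put
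$$\widehat\omega^*=\max_{t\in\mathcal T_n}\widehat\omega_t(20\ell),\qquad w^*(u)=\log n\,\max_{t\in\mathcal T_n}w_t(u).$$
We reject a candidate function $H'\in\mathcal H$ if, with $u=\min_{\mathcal T_n}H'$,
$$K\{\widehat\omega^*+w^*(u)\}\log n\le1\quad\text{and}\quad\max_{t\in\mathcal T_n}|\widetilde H_t(u)-H'(t)|>Kw^*(u).\tag{4.1}$$
The conventions following (2.2) apply. Let $\mathcal C_n$ be the set of functions that are not rejected.

**Theorem 4.1.** *Let $\kappa=\kappa_0$ and $\alpha\in(0,1)$. There are $K$ and $n_0$, depending only on $d,q,\gamma,\delta,\alpha$, such that $\mathbb P_{H,\sigma}(H\in\mathcal C_n)\ge1-\alpha$ for all $n$, $H\in\mathcal H$ and $\sigma>0$. If* [A1] *holds at every $t_0\in\mathcal T_n$ with a fixed $M$, then*
$$\sup_{H'\in\mathcal C_n}\max_{t\in\mathcal T_n}|H'(t)-H(t)|=O_P\big(r_n(h_*)\log^2n\big),\qquad h_*=\min_{\mathcal T_n}H.$$

By Theorem 3.1, at constant $H$ this radius cannot be improved by more than the factor $\log^2n$.

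## 5. Discussion

The restriction to grid points is necessary, since under (1.2) the data say nothing about $H$ elsewhere. Our argument also depends on the covariance (1.1). It does not apply to the Itô-mBm, whose path regularity does not inherit that of $H$; see [15].

The results concern rates, and we have not calibrated $K$ for practical use. We do not know whether four derivatives are needed in Theorem 3.3(i), nor the exact logarithmic factor in Theorem 4.1. The lower bound is proved at constant Hurst functions only. This gives minimax optimality over smooth functions with $H(t_0)=h$, but not optimality at each of them.

## 6. Proofs

The rules (2.2) and (4.1) are invariant under scaling of $X$, so we take $\sigma=1$. Throughout, $n$ is large. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,q,\gamma,\delta,\kappa$, and $C_\eta$ may also depend on $\eta$. The $L^2$ norm of a random variable is written $\|\cdot\|$.

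### 6.1. Preliminaries

Direct calculation gives, uniformly in $u\in J$,
$$\begin{gathered}b_u^u\asymp r_n(u),\qquad(nb_u)^{-d/2}\asymp r_n(u)\log n,\\ n^{c-1}\le b_u\le b_u'\le\ell,\qquad n^{-u}+n^{-3\kappa_0}\le n^{-c}r_n(u).\end{gathered}\tag{6.1}$$

Let $\mathbb L$ be the real Hilbert space of $f\in L^2(\mathbb R^d;\mathbb C)$ with $f(-\xi)=\overline{f(\xi)}$, and let $W$ be an isonormal Gaussian process on $\mathbb L$. Put
$$k_{t,u}(\xi)=\mathsf c(u)\frac{e^{it\cdot\xi}-1}{|\xi|^{u+d/2}},\qquad \mathsf c(u)=\frac1{\sqrt2D(u)},\qquad B(t,u)=W(k_{t,u}).$$
Then $X(t)=B(t,H(t))$ has covariance (1.1), whatever the function $H$.

We use Dudley's entropy bound and Borell's concentration inequality for Gaussian suprema. We also use the bound
$$\mathbb P(|P|>x\,\mathbb E|P|)\le Ce^{-cx},\qquad x>0,\tag{6.2}$$
which holds with universal constants for polynomials $P$ of degree at most two in Gaussian variables [12, Chapters 5–6].

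**Lemma 6.1.** (i) *For distinct $t,s\in[0,1]^d$, $u\in J$ and $j=0,1,2$,*
$$\|\partial_u^jk_{t,u}\|\le C,\qquad\|\partial_u^j(k_{t,u}-k_{s,u})\|\le C|t-s|^u(1+|\log|t-s||)^j.$$

(ii) *Let $\Phi(t,u)=k_{t,u}1_{\{|\xi|\le1\}}$. For $t,s\in[\delta/2,1]^d$ and $u,u'\in J$,*
$$\|\Phi(t,u)-\Phi(s,u')\|\ge c|u-u'|,\qquad\|\partial_u\Phi(t,u)\|\ge c.$$

**Proof.** Each derivative in $u$ costs a factor $C(1+|\log|\xi||)$, and $|e^{it\cdot\xi}-e^{is\cdot\xi}|\le\min(2,|t-s||\xi|)$. Rescaling $\xi$ gives (i).

The map $\Phi:\mathbb R^d\times(0,1)\to\mathbb L$ is smooth. For a unit vector $\theta$, as $x\downarrow0$,
$$k_{t,u}(x\theta)=i\,\mathsf c(u)x^{1-u-d/2}\{t\cdot\theta+o(1)\}.$$
For $t\ne0$ this determines $u$ and then $t$, so $\Phi$ is injective there. Similarly, for $(y,z)\in\mathbb R^d\times\mathbb R$,
$$(y\cdot\nabla_t+z\partial_u)k_{t,u}(x\theta)=i\,\mathsf c(u)x^{1-u-d/2}\Big\{y\cdot\theta+z(t\cdot\theta)\Big(\frac{\mathsf c'(u)}{\mathsf c(u)}-\log x\Big)+o(1)\Big\}.$$
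For $t\neq0$ this vanishes identically only if $z=0$ and $y=0$. Thus $\Phi$ is an injective immersion on $\{t\ne0\}$. It is therefore bi-Lipschitz on compact subsets, which gives (ii). $\square$

The next lemma bounds unobservable quantities by statistics. Part (ii) is an elementary case of the anti-concentration principle of Carbery and Wright [7].

**Lemma 6.2.** *Let $\eta\in(0,1)$ and $H\in\mathcal H$.*

(i) *For any nonrandom set $\mathcal P$ of pairs of grid points in $[\delta/2,1]^d$, with probability at least $1-\eta$,*
$$\widehat s\le C_\eta\quad\text{and}\quad\max_{(t,s)\in\mathcal P}|H(t)-H(s)|\le C_\eta\max_{(t,s)\in\mathcal P}|X(t)-X(s)|.$$

(ii) *For finitely many $x_i\in\mathbb L$ and $p_i\in\mathbb R$, and any $f,f'\in\mathbb L$, with probability at least $1-\eta$,*
$$\Big|\sum_ip_i\langle x_i,f\rangle\langle x_i,f'\rangle\Big|\le4\eta^{-2}\|f\|\|f'\|\,\Big|\sum_ip_iW(x_i)^2\Big|.$$

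**Proof.** (i) By Lemma 6.1(i) and Dudley's bound, $\mathbb E\widehat s\le\mathbb E\sup_{[0,1]^d\times J}|B|\le C$. Choose a pair that maximizes $|H(t)-H(s)|$. By Lemma 6.1(ii), $X(t)-X(s)$ is Gaussian with standard deviation at least $c|H(t)-H(s)|$. Markov's inequality and the boundedness of the normal density give the claim.

(ii) Diagonalize the operator $\mathbf S=\sum_ip_ix_i\otimes x_i$. Then $\sum_ip_iW(x_i)^2=\pm\|\mathbf S\|_{\rm op}N^2+N'$, where $N$ is standard normal and independent of $N'$. We have $\sup_y\mathbb P(|N^2-y|\le x)\le2\sqrt x$. Hence the quadratic form has modulus at least $\eta^2\|\mathbf S\|_{\rm op}/4$ with probability at least $1-\eta$. The left side in (ii) equals $|\langle f,\mathbf Sf'\rangle|\le\|\mathbf S\|_{\rm op}\|f\|\|f'\|$. $\square$

### 6.2. Proof of Theorem 3.1

Let $\phi$ be a smooth function supported in the open unit ball, with $0\le\phi\le1$ and $\phi(0)=1$.

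**Proposition 6.3.** *Let $1/n\le b\le\delta/4$ and $0<\varepsilon\le1/\log n$, and suppose that $H_1(t)=h+\varepsilon\phi((t-t_0)/b)$ belongs to $\mathcal H$. Then the total variation distance between the laws of the data under $h$ and under $H_1$ is at most*
$$C\varepsilon\{b^{-2h}+(nb)^d\log^2n\}^{1/2}.$$

**Proof.** Let $\Sigma_0,\Sigma_1$ be the two covariance matrices and put $s=h+d/2$. If $f\in C_c^\infty(\mathbb R^d)$ and $f(0)=0$, then $f(t)=(2\pi)^{-d}\int(e^{it\cdot\zeta}-1)\widehat f(\zeta)\,d\zeta$. By Cauchy–Schwarz, for every real vector $x=(x_t)_{t\in\Omega_n}$,
$$\Big|\sum_tx_tf(t)\Big|^2\le C\,x^T\Sigma_0x\int|\zeta|^{2s}|\widehat f(\zeta)|^2d\zeta.$$
In particular, $\Sigma_0$ is invertible.

Suppose now that $f$ is supported within distance $2b$ of $t_0$, and that its derivatives of order $j$ are bounded by $aR^j$ for $0\le j\le d+1$. Since $|\zeta|^{2s}\le R^{2s}\{1+(|\zeta|/R)^{2d+2}\}$, the vector $y=f|_{\Omega_n}$ satisfies
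$$y^*\Sigma_0^{-1}y\le Ca^2b^dR^{2s}.\tag{6.3}$$

Let $y_t(\xi)=k_{t,H_1(t)}(\xi)-k_{t,h}(\xi)$ and $L_\xi=1+|\log|\xi||$. As a function of $t$, $y_t(\xi)$ is supported within distance $b$ of $t_0$. By the chain rule, its derivatives of order $j\le d+1$ are bounded by $a(\xi)(b^{-1}+|\xi|)^j$, where
$$a(\xi)=C\varepsilon\,(1\wedge|\xi|)\,|\xi|^{-s}L_\xi e^{2\varepsilon L_\xi}.$$
For $|\xi|\le n$, apply (6.3) to this function. For $|\xi|>n$, apply it with $R=n$ to $\sum_{t\in\Omega_n}y_t(\xi)\phi(2n(\cdot-t))$, which has the same values on the grid. We obtain
$$\begin{aligned}\tau^2:=\int y(\xi)^*\Sigma_0^{-1}y(\xi)\,d\xi&\le Cb^d\int a(\xi)^2\{b^{-2s}+(|\xi|\wedge n)^{2s}\}\,d\xi\\&\le C\varepsilon^2\{b^{-2h}+(nb)^d\log^2n\}.\end{aligned}$$

Define maps from $\mathbb R^{\Omega_n}$ into $\mathbb L$ by $\mathbf Ux=\sum_t(\Sigma_0^{-1/2}x)_tk_{t,h}$ and $\mathbf Vx=\sum_t(\Sigma_0^{-1/2}x)_ty_t$. Then $\mathbf U$ is an isometry, $\mathbf V$ has Hilbert–Schmidt norm $\tau$, and
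$$\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-\mathrm{Id}=\mathbf U^*\mathbf V+\mathbf V^*\mathbf U+\mathbf V^*\mathbf V.$$
The eigenvalues $e_i$ of this matrix satisfy $\sum e_i^2\le(2\tau+\tau^2)^2$. For $\tau\le1/5$, the Kullback–Leibler divergence $\frac12\sum\{e_i-\log(1+e_i)\}$ is thus at most $C\tau^2$, and Pinsker's inequality applies. For $\tau>1/5$ the claim is trivial. $\square$

Take $b=b_h$ and $\varepsilon=c_0b_h^h$. If $c_0$ is small enough, then $H_1$ satisfies the Hölder bound of the theorem, and by (6.1) the total variation distance is at most $\beta$. Under $\mathbb P_{h,1}$, the interval therefore contains both $h$ and $h+\varepsilon$ with probability at least $1-2\alpha-\beta$. Since $\varepsilon\asymp r_n(h)$, the theorem follows. $\square$

### 6.3. Proof of Theorem 3.2

Fix $H\in\mathcal H$ and put $h=H(t_0)$. Let $\omega(b)$ and $\bar H_b$ be the oscillation and the average of $H$ over $A(b)$. Let $\vartheta$ be defined like $\widehat\vartheta$, with $H$ in place of $X$. The next three results assume that $1/n\le b\le\ell$ and
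$$\omega(20\ell)\le1/\log n.\tag{6.4}$$
In particular, $n^{-H(t)}\asymp n^{-h}$ on $A(20\ell)$.

Fix $\lambda$ and write $t^k=t+k\lambda\mathbf e/n$. For $t\in A(18\ell)$, expand $B(t^k,H(t^k))$ in its second argument around $H(t)$. Lemma 6.1(i) gives
$$\Delta_\lambda X(t)=Y(t)+\mu(t)Z(t)+R(t),\qquad\|R(t)\|\le C(\vartheta n^{-h}\log n+\vartheta^2),\tag{6.5}$$
where
$$Y(t)=\sum_ka_kB(t^k,H(t)),\qquad\mu(t)=\Delta_\lambda H(t),\qquad Z(t)=\partial_uB(t,H(t)).$$
Since $\sum_ka_k=0$,
$$\mathbb EY(t)Y(s)=-\mathcal D(H(t),H(s))\sum_{k,l}a_ka_l|t-s+(k-l)\lambda\mathbf e/n|^{H(t)+H(s)}.$$
This is a difference of order $2q$, so its modulus is at most $Cn^{-2h}(1+n|t-s|)^{2-2\gamma-2q}$. Because $2q-2\ge d$, for every nonempty $A\subset A(18\ell)$ we get
$$\begin{gathered}\mathbb EY(t)^2=v_\lambda(H(t)),\qquad\sum_{s\in A}|\mathbb EY(t)Y(s)|\le Cn^{-2h},\\ \operatorname{Var}(\operatorname{av}_AY^2)\le Cn^{-4h}/\#A.\end{gathered}\tag{6.6}$$

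Put $M_\lambda(b)=\operatorname{av}_{A(b)}\mu^2$ and $\rho=n^{-h}\vartheta^2+\vartheta^4\log^2n$. The nonrandom counterpart of (2.1) is
$$\mathcal E(b)=(nb)^{-d/2}+\big(\omega(b)^2+b^{2h}+n^{-h}\big)\log^2n+n^{2h}\{M_1(b)+M_2(b)+\rho\}.$$

**Lemma 6.4.** $\ \mathbb E|Q_\lambda(b)/v_\lambda(\bar H_b)-1|\le C\mathcal E(b)$.

**Proof.** Square (6.5) and average over $A(b)$. By (6.6) and a second-order expansion of $v_\lambda$ at $\bar H_b$,
$$\mathbb E|\operatorname{av}Y^2-v_\lambda(\bar H_b)|\le Cn^{-2h}\{(nb)^{-d/2}+\omega(b)^2\log^2n\}.$$
Next, $\vartheta\log n\le1$ and $n^{-2h}\vartheta\log n\le n^{-3h}\log^2n+n^{-h}\vartheta^2$. Hence
$$\mathbb E\operatorname{av}(\mu Z+R)^2+\mathbb E|\operatorname{av}YR|\le C\{M_\lambda(b)+\rho+n^{-3h}\log^2n\}.$$
For the remaining term, write
$$\operatorname{av}(\mu YZ)=Z(t_0)\operatorname{av}(\mu Y)+\operatorname{av}\{\mu Y(Z-Z(t_0))\}.$$
By (6.6), $\|\operatorname{av}(\mu Y)\|^2\le Cn^{-2h}(nb)^{-d}M_\lambda(b)$. By Lemma 6.1(i), $\|Z(t)-Z(t_0)\|\le C(\omega(b)+b^h\log n)$. Therefore
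$$\mathbb E|\operatorname{av}(\mu YZ)|\le CM_\lambda(b)^{1/2}\,n^{-h}\{(nb)^{-d/2}+\omega(b)+b^h\log n\}\le Cn^{-2h}\mathcal E(b),$$
where the last step uses $2xy\le x^2+y^2$. Finally, $v_\lambda(\bar H_b)\asymp n^{-2h}$. $\square$

The following lemma is the main step.

**Lemma 6.5.** *With probability at least $1-\eta$,*
$$M_\lambda(b)\le C_\eta\{S_\lambda(b)+\ell^{\gamma-1}T_\lambda+\rho+n^{-3h}\}.$$

**Proof.** We evaluate the bilinear forms behind $S_\lambda$ and $T_\lambda$ at two elements $f_1,f_2$ of $\mathbb L$. For $i=1,2$, put
$$m_i(t,u)=\langle k_{t,u},f_i\rangle,\qquad z_i(t)=\partial_um_i(t,H(t)),\qquad V_i(t)=\sum_ka_km_i(t^k,H(t^k)).$$
Thus $V_i(t)=\mathbb E[\Delta_\lambda X(t)W(f_i)]$.

Take $f_1=\partial_u\Phi(t_0,h)$, so that $\|f_1\|\le C$. The derivatives of $m_1$ of any fixed order are bounded on $[0,1]^d\times J$, and $z_1(t_0)=\|f_1\|^2\ge c$. By (6.4),
$$c\le z_1\le C\quad\text{on }A(18\ell).\tag{6.7}$$

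To define $f_2$, choose an even, nonnegative, nonzero $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ supported near $\pm\pi\mathbf e$. We take the support so small that $(-1)^j\cos(y\cdot\xi)\ge1/2$ on it whenever $|y-j\mathbf e|_\infty\le1/4$ and $|j|\le2$. With $L=8\ell$, let
$$f_2(\xi)=\frac{L^{d/2}\psi(L\xi)e^{it_0\cdot\xi}}{L^h\log L},\qquad G_u(y)=\int\cos(y\cdot\xi)|\xi|^{-u-d/2}\psi(\xi)\,d\xi.$$
Then $\|f_2\|\le C\ell^{-h}\le C\ell^{\gamma-1}$, and a change of variables gives
$$m_2(t,u)=\frac{\mathsf c(u)L^{u-h}}{\log L}\Big\{G_u\Big(\frac{t-t_0}L\Big)-G_u\Big(\frac{t_0}L\Big)\Big\}.$$
The functions $G_u$ and their $u$-derivatives are Schwartz functions, uniformly in $u\in J$. In particular, $G_u(t_0/L)\to0$ uniformly. For $|u-h|\le1/\log n$ it follows that
$$\partial_um_2(t,u)=\mathsf c(u)L^{u-h}\{G_u((t-t_0)/L)+o(1)\},\qquad L^{u-h}\asymp1.$$
By the choice of $\psi$,
$$c\le(-1)^jz_2\le C\quad\text{on }A_j.\tag{6.8}$$

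In the same range of $u$, both $m_1$ and $m_2$ satisfy
$$|\partial_{t_1}^qm_i|\le C\ell^{-q},\qquad|\partial_{t_1}\partial_um_i|\le C/\ell,\qquad|\partial_u^2m_i|\le C\log n.$$
The expansion that gave (6.5) now gives
$$V_i=\mu z_i+O(\epsilon),\qquad\epsilon=(n\ell)^{-q}+\vartheta/(n\ell)+\vartheta^2\log n.\tag{6.9}$$
Since $n\ell\ge n^{2/3}$ and $q\ge4$, we have $\epsilon^2\le C(\rho+n^{-3h})$.

By (6.7)–(6.9), $(-1)^jV_1V_2\ge c\mu^2-C\epsilon^2$ on $A_j$. The signs match those in $T_\lambda$, so
$$\sum_{j=-2}^2(-1)^j\binom4{j+2}\operatorname{av}_{A_j}V_1V_2\ge cM_\lambda(2\ell)-C\epsilon^2.$$
Also $c\mu^2-C\epsilon^2\le V_1^2\le C(\mu^2+\epsilon^2)$ and $M_\lambda(\ell)\le2^dM_\lambda(2\ell)$, so
$$\big\{\operatorname{av}_{A(b)}-\nu\operatorname{av}_{A(\ell)}-(1-\nu)\operatorname{av}_{A(2\ell)}\big\}V_1^2\ge cM_\lambda(b)-CM_\lambda(2\ell)-C\epsilon^2.$$
By Lemma 6.2(ii), with probability at least $1-\eta$ the left sides of these two displays are at most $C_\eta\ell^{\gamma-1}T_\lambda$ and $C_\eta S_\lambda(b)$, respectively. Combining them proves the lemma. $\square$

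**Proposition 6.6.** *Let $u\in J$ with $u\le h$. With probability at least $1-\eta$, the inequality $C_\eta U(b,u)\le1$ implies $\mathcal E(b)\le C_\eta U(b,u)$.*

**Proof.** By Lemma 6.2(i), Lemma 6.4 and Markov's inequality, we may work on an event of probability at least $1-\eta$ on which
$$\widehat s\le C_\eta,\qquad\omega(b)\le C_\eta\widehat\omega(b),\qquad\vartheta\le C_\eta\widehat\vartheta,\qquad n^{2h}Q_\lambda(b)\le C_\eta\{1+\mathcal E(b)\},$$
and the bound of Lemma 6.5 holds, for both lags. On this event, $M_\lambda(b)+\rho$ is at most $C_\eta$ times the sum of $n^{-3h}$ and the numerator in (2.1). Since $u\le h$, this yields
$$\mathcal E(b)\le C_\eta U(b,u)\{1+\mathcal E(b)\}.$$
The claim follows after doubling $C_\eta$. $\square$

We need one deterministic inequality. Let $b=b_u$ and $b'=b'_u$, and suppose that for some $x,x'\le1/2$ and both lags,
$$|Q_\lambda(b)/v_\lambda(\bar H_b)-1|\le x,\qquad|Q_\lambda(b')/v_\lambda(\bar H_{b'})-1|\le x'.\tag{6.10}$$
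Then $|\widetilde H(u)-\bar H_{b'}|\le3x'$. Since $(\log v_1)'\le-\log n$ on $J$,
$$|\bar H_b-\bar H_{b'}|\log n\le|\log\{Q_1(b)/Q_1(b')\}|+2x+2x'.$$
Together with $|\bar H_b-h|\le\omega(b)$, this gives
$$|\widetilde H(u)-h|\le\omega(b)+5x'+\frac{2x+|\log\{Q_1(b)/Q_1(b')\}|}{\log n}.\tag{6.11}$$

We can now show that $u=h$ is rejected with probability at most $\alpha$. Note that (6.4) is a nonrandom condition.

Suppose that (6.4) fails. By Lemma 6.2(i), $C_\alpha\widehat\omega(20\ell)\log n>1$ with probability at least $1-\alpha$. For $K\ge C_\alpha$, the first condition in (2.2) then fails.

Suppose that (6.4) holds. With probability at least $1-\alpha$, the following hold together: $\omega(b_h)\le C_\alpha\widehat\omega(b_h)$; the implication of Proposition 6.6 for $b_h$ and $b_h'$; and the inequalities (6.10) with $x=C_\alpha\mathcal E(b_h)$ and $x'=C_\alpha\mathcal E(b'_h)$. If the first condition in (2.2) holds, then $U(b_h,h)$ and $U(b'_h,h)$ are at most $1/K$. For $K$ large this gives $x\le C_\alpha U(b_h,h)\le1/2$ and $x'\le C_\alpha U(b'_h,h)\le1/2$. By (6.11), $|\widetilde H(h)-h|\le C_\alpha w(h)\le Kw(h)$, so $h$ is not rejected. $\square$

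### 6.4. Proof of Theorem 3.3

Constants may now also depend on $M$, $K$ and $\beta$. In both cases (6.4) holds and $\vartheta\le C/n$. Put $\chi=\ell^4\log^4n$ in case (i) and $\chi=\ell\log n$ in case (ii). Since $d(1-\kappa_0)/2=(d+3)\kappa_0\ge4\kappa_0$, we have $(n\ell)^{-d/2}\le\ell^4\le\chi$.

**Lemma 6.7.** *For $1/n\le b\le\ell$,*
$$n^{2h}\,\mathbb E\{|Q_\lambda(b)-v_\lambda(h)|+S_\lambda(b)\}\le C\{(nb)^{-d/2}+b^2\log^2n+\chi\},\qquad n^{2h}\,\mathbb ET_\lambda\le C\chi.$$
*Moreover, $\mathbb E\widehat\vartheta\le Cn^{-h}\sqrt{\log n}$, and $\mathbb E[\widehat s\,\widehat\omega(b)]\le Cb^h$ for $1/n\le b\le20\ell$.*

**Proof.** We first show that for every nonempty $A\subset A(18\ell)$,
$$\mathbb E|Q_\lambda(A)-\operatorname{av}_Av_\lambda(H)|\le Cn^{-2h}\{(\#A)^{-1/2}+\chi\}.\tag{6.12}$$
Let $P=\Delta_\lambda X-Y$. In case (ii), $\|P(t)\|\le C/n\le Cn^{-h-\gamma}$ and $n^{-\gamma}\le\ell$. So (6.12) follows from (6.6) and Cauchy–Schwarz.

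In case (i), $|\mu|\le Cn^{-2}$, and (6.5) gives $\|P(t)\|\le Cn^{-1-h}\log n$. As $n^{-2}\log^2n\le\chi$, it remains to treat $\operatorname{av}_AYP$. By (6.6), the covariance matrix of $Y$ has operator norm at most $Cn^{-2h}$, so
$$\sum_{t\in A}\{\mathbb EY(t)P(s)\}^2\le Cn^{-2h}\|P(s)\|^2.$$
With (6.6) and the Gaussian fourth-moment formula, this gives $\operatorname{Var}(\operatorname{av}_AYP)\le Cn^{-4h}/\#A$.

For the mean, write $\mathbb EY(t)P(t)=\sum_ka_k\{\varphi_k(H(t^k))-\varphi_k(H(t))\}$, where
$$\varphi_k(u)=\mathbb EY(t)B(t^k,u)=\mathcal D(H(t),u)\sum_la_l\big\{|t^l|^{H(t)+u}-|(l-k)\lambda/n|^{H(t)+u}\big\}.$$
For $|u-h|\le1/\log n$, the first two derivatives of $\varphi_k$ are $O(n^{-2h}\log^2n)$. Also $\varphi_k=\varphi_{-k}$, because $a_l=a_{-l}$. Pair $k$ with $-k$ and use $H(t^k)+H(t^{-k})-2H(t)=O(n^{-2})$. Taylor's formula gives $|\mathbb EY(t)P(t)|\le Cn^{-2h-2}\log^2n$, which proves (6.12).

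In case (i), the derivatives of $t\mapsto v_\lambda(H(t))$ of order $j\le4$ are $O(n^{-2h}\log^jn)$ for $|t-t_0|_\infty\le20\ell$. Its average over $A(b)$ is thus $v_\lambda(h)+O(n^{-2h}b^2\log^2n)$. The $\nu$-combination of its averages is $v_\lambda(h)+O(n^{-2h}\chi)$, and the fourth difference of its averages over the $A_j$ is $O(n^{-2h}\chi)$. In case (ii), $v_\lambda(H(t))=v_\lambda(h)+O(n^{-2h}\chi)$ throughout $A(18\ell)$. With (6.12), this proves the first two bounds.

Finally, $\|X(t)-X(s)\|\le C|t-s|^h$ on $A(20\ell)$, by Lemma 6.1(i), (6.4) and the Lipschitz property of $H$. The last two bounds follow from the Gaussian maximal inequality and Dudley's bound. $\square$

Let $\mathcal B=\{b_u,b'_u:u\in J\}$, a set of $O(\log n)$ bandwidths, and define
$$\widetilde U(b,u)=U(b,u)+\sum_\lambda\Big|\log\frac{Q_\lambda(b)}{v_\lambda(h)}\Big|,$$
$$F(b,u)=(nb)^{-d/2}+\big(b^{2(u\wedge h)}+n^{-(u\wedge h)}\big)\log^4n+\ell^{\gamma-1}\chi.$$
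By (6.1), $F\le n^{-c}$ on $\mathcal B\times J$. From the definitions,
$$w(u)+|\widetilde H(u)-h|\le C\Big\{\widehat\omega(b_u)+\widetilde U(b'_u,u)+\frac{\widetilde U(b_u,u)}{\log n}\Big\}.\tag{6.13}$$
Since $\widehat s\ge|X(t_0)|$, we have $\widehat s^{\,-1}=O_P(1)$. Lemma 6.7 and Markov's inequality then give, for each $b\in\mathcal B$ and with uniform constants,
$$\widehat\omega(b)=O_P(b^h),\qquad\sup_{u\in J}\widetilde U(b,u)/F(b,u)=O_P(1).\tag{6.14}$$
Using (6.2) and Borell's inequality in place of Markov's inequality, we also have, with probability at least $1-\beta/2$,
$$\widehat\omega(b)\le Cb^h\sqrt{\log n},\qquad\widetilde U(b,u)\le CF(b,u)\log n,\tag{6.15}$$
simultaneously for all $b\in\mathcal B$ and $u\in J$. The first bound in (6.15) holds for $b=20\ell$ as well.

On the event (6.15), the first condition in (2.2) holds for every $u\in J$. Any value $u$ that is not rejected therefore satisfies
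$$|u-h|\le Kw(u)+|\widetilde H(u)-h|.\tag{6.16}$$
By (6.13) and (6.15), the right side is at most $n^{-c}$. This proves (ii).

In case (i), it remains to consider $|u-h|\le1/\log n$. In this range $b_u\asymp b_h$, so $b_u$ and $b'_u$ take a bounded number of values, and (6.14) applies to all of them at once. By (6.1) and $\ell\asymp n^{-\kappa_0}$,
$$b_u^h\le Cr_n(h),\qquad F(b_u,u)\le Cr_n(h)\log n,\qquad F(b'_u,u)\le n^{-c}r_n(h).\tag{6.17}$$
For the last bound, note that $(nb'_u)^{-d/2}=(nb_u)^{-d/2}b_u^{d/8}$ and $(b_u')^{2h}\asymp r_n(h)^{3/2}$. By (6.13) and (6.14), the right side of (6.16) is $O_P(r_n(h))$, uniformly over this range of $u$. This proves (i). $\square$

### 6.5. Proof of Theorem 4.1

We begin with coverage. If (6.4) fails at some center $t\in\mathcal T_n$, apply Lemma 6.2(i) at that center. For $K$ large, the first condition in (4.1) then fails with probability at least $1-\alpha$.

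Suppose that (6.4) holds at every center, and put $u=h_*$, $b=b_u$ and $b'=b'_u$. By Lemma 6.4, (6.2) and a union bound, with probability at least $1-\alpha/2$ the inequalities (6.10) hold at all centers with
$$x=C_\alpha\log n\,\max_t\mathcal E_t(b),\qquad x'=C_\alpha\log n\,\max_t\mathcal E_t(b').$$
The maxima of $\omega_t(b)$, $\mathcal E_t(b)$ and $\mathcal E_t(b')$ are attained at nonrandom centers. Apply Lemma 6.2(i) at the first of these and Proposition 6.6 at the other two, which is allowed because $u\le H(t)$ on $\mathcal T_n$. Outside a further event of probability $\alpha/2$, and for $K$ large, the first condition in (4.1) implies
$$\max_t\omega_t(b)\le C_\alpha\max_t\widehat\omega_t(b),$$
$$x\le C_\alpha\log n\,\max_tU_t(b,u)\le\tfrac12,\qquad x'\le C_\alpha\log n\,\max_tU_t(b',u)\le\tfrac12.$$
Now (6.11) gives $\max_t|\widetilde H_t(u)-H(t)|\le C_\alpha w^*(u)$. Hence $H$ is not rejected if $K\ge C_\alpha$.

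We turn to the radius. The tail bounds behind (6.15) allow a union bound over $n^d$ centers, and $\widehat s$ is common to all of them. So (6.15) holds at all centers simultaneously, with probability as close to one as desired. On this event, (6.13) shows that
$$\widehat\omega^*+w^*(u)+\max_t|\widetilde H_t(u)-H(t)|\le n^{-c}\qquad\text{for all }u\in J.$$
The first condition in (4.1) therefore always holds. Every $H'\in\mathcal C_n$, with $u=\min_{\mathcal T_n}H'$, then satisfies
$$\max_t|H'(t)-H(t)|\le Kw^*(u)+\max_t|\widetilde H_t(u)-H(t)|.\tag{6.18}$$
In particular, $|u-h_*|\le1/\log n$. Since $H(t)\ge h_*$, the bounds (6.17) hold at every center with $r_n(h_*)$ on the right. By (6.13) and (6.15),
$$\max_t\{w_t(u)+|\widetilde H_t(u)-H(t)|\}\le Cr_n(h_*)\log n.$$
The right side of (6.18) is thus at most $Cr_n(h_*)\log^2n$. $\square$
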